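# An Approximation Scheme with Optimal Exponent for Stackelberg Network Interdiction against a Boundedly Rational Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender spreads $M$ resources over an acyclic network with node set $\mathcal S$, and a logit adversary then picks one of exponentially many paths. Mai, Bose, Sinha and Nguyen introduced this game. Their efficient methods are provably near-optimal when the adversary rarely meets two critical nodes. We give a deterministic approximation scheme for the unrestricted general-sum problem. Let $\Lambda=M(1+\omega)$, where $\omega$ is the largest effect of one resource on the adversary's log-odds, and let $m=\Lambda/\sqrt\epsilon$. The scheme comes within $\epsilon$ of the global optimum, for normalized rewards, in time $\min\{|\mathcal S|,2^\Lambda\}^{\tilde O(m)}$ times a fixed polynomial. Under the Exponential Time Hypothesis, the exponent $m$ cannot be replaced by $m^{1-\gamma}$ for any $\gamma>0$. This holds even for zero-sum games with at most two critical nodes on each path.

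## 1 Introduction

In Stackelberg network interdiction, a defender commits to a randomized coverage of the critical nodes of a network. An adversary observes the coverage and travels from an origin to a destination. Mai et al. [2023] made the adversary boundedly rational: it takes each path with probability proportional to the exponential of that path's utility. They showed how to evaluate the defender's objective and its gradient in polynomial time.

The objective is not concave, so finding a global optimum is a separate problem. Mai et al. solve the case in which each path meets one critical node. On other networks, their error bound depends on two quantities $\beta_1,\beta_2$ that measure the weight of paths through several critical nodes. These quantities are fixed by the instance, and more computation does not reduce the bound. The authors ask which graphs admit a good guarantee.

We show that every acyclic network admits an arbitrarily good additive guarantee, and we determine the exponent of its cost. With $M$ resources and sensitivity $\omega$, the governing parameter is
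$$m=\Lambda/\sqrt\epsilon,\qquad \Lambda=M(1+\omega).$$

First, we compute an $\epsilon$-optimal strategy in time $\min\{|\mathcal S|,2^\Lambda\}^{\tilde O(m)}$ times a fixed polynomial (Theorem 2). Nothing is assumed about $\beta_1,\beta_2$, the width of the network, the length of its paths or the signs of the payoffs. For comparison, the standard method of enumerating sparse strategies takes time $|\mathcal S|^{O(m^2)}$. Our bound takes the square root of this exponent, and it also removes the network size from the base. For bounded $\Lambda$, the time is $2^{\tilde O(1/\sqrt\epsilon)}$ times a fixed polynomial.

Second, we prove that the exponent $m$ is optimal up to a factor $m^{o(1)}$ under the Exponential Time Hypothesis (ETH), both in the budget and in the accuracy (Theorem 1). The proof uses linear zero-sum payoffs and two critical nodes per path. Hardness therefore begins immediately beyond the case that was previously solved.

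The algorithm rests on the fact that the adversary forgets its past at each node. We derive two consequences. The influence of any strategy across any cut is described, within error $\sqrt\epsilon$, by only $\tilde O(m)$ nodes. Moreover, the number of essentially different nodes, as seen from a cut, is bounded independently of the network. The errors from the two sides of a cut multiply, so descriptions of accuracy $\sqrt\epsilon$ give an objective value of accuracy $\epsilon$.

**Notation:** $|I|$ is the encoding length of the instance. Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of $\log m$. For integers $i<j$, $(i,j]$ denotes $\{i+1,\dots,j\}$.

## 2 Related Work

**Dynamic discrete choice models.** The adversary follows the logit model of Rust [1987], in the route-choice form of Fosgerau et al. [2013]. The closest work is Mai et al. [2023]. Besides the results above, it proves NP-hardness for a perfectly rational adversary, using nonlinear utilities and many kinds of resources. Its later version [Mai et al. 2024] adds a near-optimal method based on path sampling and piecewise-linear approximation. That method leaves the global search to a mixed-integer linear program.

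**Network interdiction.** Classical shortest-path interdiction assumes a rational follower [Israeli and Wood 2002]. For Markovian evaders who do not react to the defender, greedy sensor placement achieves the ratio $1-1/e$ [Gutfraind et al. 2009], and the problem is NP-hard for one evader [Johnson and Gutfraind 2011]. The greedy guarantee relies on submodularity, which the present objective lacks.

**Security games and approximation techniques.** Yang et al. [2012] optimize globally against a logit attacker who chooses one target. Milec et al. [2021] prove that optimal commitment against a quantal opponent is NP-hard in extensive-form games.

We borrow several general ideas:

- sparse strategies [Lipton et al. 2003; Barman 2015] and pairwise rounding [Srinivasan 2001; Ageev and Sviridenko 2004];
- hitting long paths with random nodes [Ullman and Yannakakis 1991];
- linearizing a product around guessed values [Arora et al. 1999];
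- trimming the tables of a dynamic program [Ibarra and Kim 1975].

The proof of Lemma 4 is an energy argument of the kind used for averaging dynamics [Chazelle 2011].

## 3 Problem Formulation

The network $(\mathcal S,\mathcal A)$ is acyclic, and $\Omega$ is its set of paths from the origin $s_o$ to the destination $s_d$. We discard nodes and arcs that lie on no such path. The critical nodes $\mathcal L$ are partitioned into kinds $\mathcal L_1,\dots,\mathcal L_K$ with budgets $M_k>0$. The defender chooses a point of
$$\mathcal X=\Big\{\mathbf x\in[0,1]^{\mathcal L}:\ \sum_{s\in\mathcal L_k}x_s\le M_k\text{ for all }k\Big\}.$$
Other coverage bounds $[L^x,U^x]$ reduce to this form by rescaling the variables and budgets. A path $\tau$ gives the adversary and the defender the payoffs
$$U(\tau;\mathbf x)=\sum_{s\in\tau}(w^f_sx_s+t^f_s),\qquad R(\tau;\mathbf x)=\sum_{s\in\tau}(w^l_sx_s+t^l_s),$$
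where $w^f_s=w^l_s=0$ outside $\mathcal L$. This includes both the linear general-sum model of Mai et al. [2023] and their zero-sum model, in which $R=-U$.

**Boundedly rational adversary behavior.** For a given $\mu>0$, the adversary draws $\tau$ with probability proportional to $\exp(U(\tau;\mathbf x)/\mu)$. Writing $\mathbb E_{\mathbf x}$ for the resulting expectation, the defender's problem is
$$\max_{\mathbf x\in\mathcal X}\ \mathcal F(\mathbf x)=\mathbb E_{\mathbf x}R(\tau;\mathbf x).\tag{OPT}$$

Let $\rho>0$ be a given upper bound on all $|w^l_s|$ and on $|R(\tau;\mathbf x)|$ for $\tau\in\Omega$, $\mathbf x\in\mathcal X$. For $0<\epsilon\le1/4$, a strategy is **$\epsilon$-optimal** if its value is at least $\max\mathcal F-\epsilon\rho$. The bounds of Mai et al. contain an additive term on the scale $\kappa=\max_{\mathbf x}\sum_s|w^l_sx_s+t^l_s|$. With integer budgets, $\rho=2\kappa$ is always valid. We put
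$$M=\sum_k\lceil M_k\rceil,\qquad \omega=\max_s|w^f_s|/\mu,\qquad \Lambda=M(1+\omega),\qquad m=\Lambda/\sqrt\epsilon .$$

We begin with the lower bound that the algorithm will match.

**Theorem 1.** *Restrict (OPT) to zero-sum instances with $K=1$, $\mu=1$, $-1\le w^f_s<0$ on $\mathcal L$, and at most two critical nodes on each path.*

1. *Unless P = NP, no algorithm finds an $\epsilon$-optimal strategy in time polynomial in $|I|$ and $m$.*
2. *Under ETH, no algorithm finds one in time $|I|^{O(m^{1-\gamma})}$, for any $\gamma>0$.*

*Both statements hold when $M=1$ and $\epsilon$ varies. They also hold when $\epsilon$ is a sufficiently small absolute constant and $M$ varies.*

*Proof.* We use two known results. Write $\alpha(G)$ for the independence number of a graph $G$.

- There are constants $\Delta\in\mathbb N$ and $\zeta\in(0,1)$, and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to graphs $G$ of maximum degree at most $\Delta$ on $n\le n_0\log^{O(1)}n_0$ vertices. Satisfiable formulas give $\alpha(G)\ge n/3$, and unsatisfiable ones give $\alpha(G)\le(1-\zeta)n/3$. This combines the quasi-linear PCP of Dinur [2007] with the linear-size reductions of Papadimitriou and Yannakakis [1991].
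- For $\mathbf z\ge0$, we have $\sum_vz_v^2+2\sum_{uv\in E(G)}z_uz_v\ge(\sum_vz_v)^2/\alpha(G)$ [Motzkin and Straus 1965].

*Game instance construction.* Fix any integer budget $1\le M\le n/2$. Let $T$ be a large integer depending only on $\Delta$ and $\zeta$, and put $\omega=1/T$. For each vertex $v$ of $G$, create critical nodes $v,v'$ with $w^f=-\omega$ and $t^f=0$. Add the arcs $s_o\to v$ and $v'\to s_d$.

Let $A$ be a set with at most one unprimed and at most one primed node. A *route* on $A$ is a new non-critical node with one incoming and one outgoing arc. The incoming arc comes from the unprimed node of $A$, or from $s_o$ if there is none. The outgoing arc goes to the primed node of $A$, or to $s_d$ if there is none. Paths correspond bijectively to routes.

A *positive unit* on $A$ is one route of utility $T$. A *negative unit* on $A$ consists of $\lceil e^{2T}\rceil$ routes of utility $-T$. Create:

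- positive units on $\{u,v'\}$ and $\{v,u'\}$ for each edge $uv$;
- $\Delta$ negative units on $\{v,v'\}$ for each vertex $v$;
- $2\Delta+1-\deg v$ positive units on each of $\{v\}$ and $\{v'\}$;
- units on $\emptyset$ that bring the total of each sign to $(4\Delta+2)n$.

Every critical node belongs to exactly $2\Delta+1$ positive and $\Delta$ negative units.

*Problem reduction.* Put $x(A)=\sum_{s\in A}x_s$ and $S=\sum_sx_s$. Let $\sum_+$ and $\sum_-$ range over the units of each sign, and define
$$Q=\sum\nolimits_+x(A)^2-\sum\nolimits_-x(A)^2=\|\mathbf x\|_2^2+2\sum_{uv\in E(G)}(x_ux_{v'}+x_vx_{u'})+\Delta\sum_v(x_v-x_{v'})^2 .$$
In particular $Q\ge\|\mathbf x\|_2^2$. With $z_v=x_v+x_{v'}$ and $\delta_v=x_v-x_{v'}$,
$$Q=\Big[\tfrac12\sum_vz_v^2+\sum_{uv\in E(G)}z_uz_v\Big]+\Big[(\Delta+\tfrac12)\sum_v\delta_v^2-\sum_{uv\in E(G)}\delta_u\delta_v\Big]\ge\frac{S^2}{2\alpha(G)},\tag{1}$$
because the second bracket is nonnegative. Equality holds when $\mathbf x$ is uniform on the two copies of a maximum independent set.

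Let $\nu=\lceil e^{2T}\rceil e^{-2T}$. Then $\mathcal F=-T\,\mathsf N/\mathsf Z$, where
$$\mathsf Z=\sum\nolimits_+e^{-\omega x(A)}+\nu\sum\nolimits_-e^{-\omega x(A)},$$
$$\mathsf N=\sum\nolimits_+(1-\omega^2x(A))e^{-\omega x(A)}-\nu\sum\nolimits_-(1+\omega^2x(A))e^{-\omega x(A)}.$$
In the following estimates, implied constants depend only on $\Delta$. We have $\nu=1+O(\omega)$, $\sum_\pm x(A)^2=O(Q)$ and $Q=O(n)$. Taylor expansion gives
$$\mathsf Z=Z_0-b\omega S+O(\omega^2Q),\qquad \mathsf N=N_0-a\omega S+\tfrac12\omega^2Q\,(1+O(\omega)).$$
Here $Z_0=\Theta(n)$, $N_0=O(\omega n)$, $b=O(1)$ and $a=\Delta+1+O(\omega)$, and these four numbers depend only on $n,\Delta,T$. Since $N_0-a\omega S=O(\omega n)$, it follows that
$$\frac{\mathsf N}{\mathsf Z}=\Psi(S)+(1+O(\omega))\frac{\omega^2Q}{2Z_0},\qquad \Psi(S)=\frac{N_0-a\omega S}{Z_0-b\omega S}.$$
For large $T$, we have $\Psi'\le-\omega/Z_0$ on $[0,M]$.

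Put $C=3\omega^2/(4Z_0n)$. If the formula is satisfiable, the equality case of (1) with $S=M$ is feasible. For large $T$ it gives
$$\mathsf N/\mathsf Z\le\Psi(M)+(1+\zeta/3)CM^2 .$$
If the formula is unsatisfiable, (1) shows that every feasible strategy has
$$\mathsf N/\mathsf Z\ge\Psi(S)+(1+2\zeta/3)CS^2\ge\Psi(M)+(1+2\zeta/3)CM^2 .$$
The last inequality holds because the quadratic term has derivative at most $3\omega^2/Z_0<\omega/Z_0$.

Now fix $T$ and take $\rho=2T$. For a constant $c_0>0$, the value of an $\epsilon$-optimal strategy with $\epsilon=c_0M^2/n^2$ decides satisfiability. The network has $O(n)$ nodes and arcs, and $m=O(n)$. This proves the first statement. An algorithm as in the second would decide satisfiability in time $2^{O(n^{1-\gamma}\log n)}=2^{o(n_0)}$, contradicting ETH [Impagliazzo et al. 2001]. Taking $M=1$, or $M=\lfloor n/2\rfloor$ and $\epsilon=c_0/9$, gives the two special cases. ∎

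## 4 Hub-based Divide-and-Conquer Algorithm

The algorithm has three parts. We reduce (OPT) to matching a few partition functions. We then build short lists describing what a strategy can do across a cut. Finally, a dynamic program keeps one partial strategy for each description. Proofs omitted from the main text are in the appendix.

### 4.1 From Strategies to Partition Functions

Put $q=\lceil6M(1+\omega)^2/\epsilon\rceil$ and $N=qM=O(m^2)$.

**Lemma 1.** *Some $\mathbf x\in\mathcal X$ whose coordinates are multiples of $1/q$ satisfies $\mathcal F(\mathbf x)\ge\max\mathcal F-\epsilon\rho/2$.*

Enumerating these strategies gives the bound $|\mathcal S|^{O(m^2)}$ mentioned in the introduction.

Let $d=O(\log(1/\epsilon))$ be the least positive integer with $e/(2d+1)!\le\epsilon/8$, and put $\xi=\epsilon/(88d^2)$. For $\ell=-d,\dots,d$, define
$$Z_\ell(\mathbf x)=\sum_{\tau\in\Omega}\exp\Big(\frac{U(\tau;\mathbf x)}\mu+\frac{\ell R(\tau;\mathbf x)}{d\rho}\Big).$$

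**Lemma 2.** *If $\mathbf x,\mathbf x'\in\mathcal X$ satisfy $|\log Z_\ell(\mathbf x)-\log Z_\ell(\mathbf x')|\le\xi$ for all $\ell$, then $|\mathcal F(\mathbf x)-\mathcal F(\mathbf x')|\le\epsilon\rho/2$.*

Replace each critical node by a chain of $q$ copies, and add a dummy origin and destination. Number the nodes $0,1,\dots,n+1$ in topological order. A set $X$ of copies represents the strategy in which $qx_s$ is the number of copies of $s$ in $X$. The **profile** of $X$ is the vector $\mathbf c$ counting its nodes of each kind. We consider only feasible profiles, meaning $c_k\le qM_k$ for all $k$. Thus $|X|\le N$.

Let $P^\ell$ be the law on paths that is proportional to the terms of $Z_\ell(\mathbf0)$. Give each copy of $s$ the weight
$$y^\ell_s=\frac1q\Big(\frac{w^f_s}\mu+\frac{\ell w^l_s}{d\rho}\Big),\qquad\text{so that}\qquad |y^\ell_s|\le\frac\Lambda N .$$
Put $W^\ell_X=\sum_{s\in X\cap\tau}y^\ell_s$. If $X$ represents $\mathbf x$, then
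$$Z_\ell(\mathbf x)=Z_\ell(\mathbf0)\,\mathbb E^\ell e^{W^\ell_X}.\tag{2}$$
From now on we suppress $\ell$. Every function and list of functions is defined separately for each $\ell$, and every inequality is asserted for each $\ell$. The sets $X$ are common to all $\ell$.

### 4.2 Compact Representation: Handling Arbitrarily Wide Cuts

We use the parameters
$$D=\lceil\log_2N\rceil+1,\qquad h=\Big\lceil\frac{425D\Lambda\log(6N)}{\sqrt\xi}\Big\rceil=\tilde O(m),\qquad \sigma=\frac{2\Lambda\log(6N)}{Nh},\qquad p=8\lceil\Lambda\rceil D.$$

For $0\le i\le n$, let $V_i$ be the unique arc of $\tau$ from $\{0,\dots,i\}$ to $\{i+1,\dots,n+1\}$. A *function on cut $i$* is a function of this arc. We measure it by
$$\|f\|=(\mathbb E|f(V_i)|^p)^{1/p},$$
and write $\|\cdot\|_1,\|\cdot\|_2$ for the corresponding $L^1$ and $L^2$ norms. The large exponent $p$ makes $\|\cdot\|$ almost insensitive to the changes of measure that the defender can cause.

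Path probabilities are proportional to products of node weights. Hence $P$ has the **Markov property**: given that $\tau$ uses a specified node or arc, its parts before and after that point are independent.

Let $X\subseteq(i,j]$, let $f$ be a function on cut $i$, and let $g$ be a function on cut $j$. Define
$$A_Xf=\log\mathbb E[e^{f(V_i)+W_X}\mid V_j],\qquad B_Xg=\log\mathbb E[e^{W_X+g(V_j)}\mid V_i],$$
$$\Gamma_X(f,g)=\log\mathbb E\,e^{f(V_i)+W_X+g(V_j)}.$$
The interval $(i,j]$ will be clear from context. All three quantities can be computed in polynomial time by the usual forward and backward recursions.

For two functions on the same cut, put $\langle f,g\rangle=\log\mathbb Ee^{f+g}$. Suppose $X=X_1\cup X_2$ with $X_1\subseteq(i,i']$ and $X_2\subseteq(i',j]$. The Markov property gives
$$A_X=A_{X_2}A_{X_1},\qquad B_X=B_{X_1}B_{X_2},\qquad \Gamma_X(f,g)=\langle A_{X_1}f,B_{X_2}g\rangle,\tag{3}$$
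and also $\Gamma_X(f,g)=\langle A_Xf,g\rangle=\langle f,B_Xg\rangle$.

**Hub functions.** Take a set $H\subseteq(i,n]$ of at most $a$ nodes, called *hubs*, and a map $\phi:H\cup\{n+1\}\to[-b,b]$. Let $s_H$ be the first node of $H\cup\{n+1\}$ on $\tau$. The class $\mathcal H^+_i(a,b)$ consists of all functions
$$\log\mathbb E[e^{\phi(s_H)}\mid V_i]$$
obtained in this way. Define $\mathcal H^-_i(a,b)$ symmetrically, using $H\subseteq(0,i]$ and the last node of $H\cup\{0\}$ on $\tau$. By reversing the arcs, each statement below about $B$ and $\mathcal H^+$ also holds for $A$ and $\mathcal H^-$.

The first structural fact is that $3h$ new hubs describe any strategy, even one that uses $N=\Theta(m^2)$ nodes. The error decreases as $1/h$, rather than at the usual sampling rate $1/\sqrt h$.

**Lemma 3.** *If $X\subseteq(i,j]$ and $g\in\mathcal H^+_j(a,b)$, then some $\hat g\in\mathcal H^+_i(a+3h,\ b+|X|\Lambda/N)$ satisfies $|B_Xg-\hat g|\le\sigma|X|$ everywhere.*

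The second fact is that few nodes look different from a given cut. For $s>i$, put
$$\pi_s=P(s\in\tau),\qquad u_s=P(s\in\tau\mid V_i)/\pi_s .$$

**Lemma 4.** *Let $0<\eta\le1$, and let $\mathcal D\subseteq(i,n+1]$. Suppose that $\pi_s\ge\eta$ for all $s\in\mathcal D$, and that $\|u_s-u_t\|_2>\eta$ for all distinct $s,t\in\mathcal D$. Then $|\mathcal D|\le3\eta^{-4}$.*

This bound does not depend on the network. It allows us to list the hub functions approximately.

**Lemma 5.** *For each cut $i$, one can construct a list $\mathcal N^+_i$ of functions bounded in absolute value by $\Lambda$, including $0$, such that every member of $\mathcal H^+_i(3hD,\Lambda)$ is within distance $\sigma$ of the list in the norm $\|\cdot\|$. The list has at most*
$$L=\min\{|\mathcal S|,2^\Lambda\}^{\tilde O(m)}$$
*members, and the construction takes time polynomial in $L$ and $|I|$.*

Let $\mathcal N^-_i$ be the corresponding list for $\mathcal H^-_i(3hD,\Lambda)$.

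### 4.3 Dynamic Programming over Intervals

A **context** for $(i,j]$ is a choice of $(f,g)\in\mathcal N^-_i\times\mathcal N^+_j$ for each $\ell$. The **signature** of $X\subseteq(i,j]$ in this context records, for each $\ell$:

- a member of $\mathcal N^-_j$ nearest to $A_Xf$;
- a member of $\mathcal N^+_i$ nearest to $B_Xg$;
- the integer $\lfloor\Gamma_X(f,g)/\sigma^2\rfloor$.

> **Algorithm 1: Solving (OPT).** Build tables $\mathcal T(i,j,\mathbf c)$ for all $0\le i<j\le n$ and all nonzero feasible profiles, in increasing order of $|\mathbf c|=\sum_kc_k$.
>
> 1. If $|\mathbf c|=1$, store every singleton in $(i,j]$ with profile $\mathbf c$.
> 2. Otherwise, form all candidates $X_1\cup X_2$ with $X_1\in\mathcal T(i,i',\mathbf c')$ and $X_2\in\mathcal T(i',j,\mathbf c-\mathbf c')$, where $i<i'<j$, $\mathbf c'\le\mathbf c$ and $|\mathbf c'|=\lfloor|\mathbf c|/2\rfloor$. For each context, and each signature that occurs in it, store one candidate with that signature.
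> 3. When all tables are complete, evaluate $\mathcal F$ on $\emptyset$ and on every set in the tables $\mathcal T(0,n,\mathbf c)$. Return the best strategy.

**Remark 1.** We describe the algorithm in real arithmetic with $\exp$ and $\log$. Each comparison can tolerate an error that is a small fraction of the relevant threshold, at the cost of changing constants. All thresholds have bit length polynomial in $m$, and all path sums have positive terms. Floating-point numbers with $\mathrm{poly}(|I|,m)$ bits therefore give the same running time on a Turing machine.

## 5 Guaranteed Near-Optimal Solutions

### 5.1 Main Result

**Theorem 2.** *On every acyclic network, Algorithm 1 returns an $\epsilon$-optimal strategy for (OPT) in time*
$$\min\{|\mathcal S|,\,2^\Lambda\}^{\tilde O(\Lambda/\sqrt\epsilon)}\cdot|I|^{O(1)},$$
*where the degree of the polynomial is an absolute constant.*

In particular, the time is $|I|^{\tilde O(m)}$, while Theorem 1 excludes $|I|^{O(m^{1-\gamma})}$. For bounded $\Lambda$, the time is $2^{\tilde O(\epsilon^{-1/2})}|I|^{O(1)}$, and the case $M=1$ of Theorem 1 shows that the power $1/2$ is optimal.

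### 5.2 Proof of the Guarantee

The proof uses two lemmas. The first says that the operators barely expand distances, and that errors on the two sides of a cut multiply. Put $\lambda=e^{1/D}$, so that $\lambda<2$.

**Lemma 6.** *For functions bounded in absolute value by $2\Lambda$,*
$$\|A_Xf-A_Xf'\|\le\lambda\|f-f'\|,\qquad \|B_Xg-B_Xg'\|\le\lambda\|g-g'\|.$$
*For four such functions on the same cut,*
$$|\langle f,g\rangle-\langle f,g'\rangle-\langle f',g\rangle+\langle f',g'\rangle|\le4\|f-f'\|\,\|g-g'\|.\tag{4}$$

The second says that every partial strategy has a substitute in the tables. For $0\le t<D$ and $1\le c\le N$, call a member of $\mathcal N^\pm_i$ **$(c,t)$-admissible** if it is within $\sigma$ of a function in
$$\mathcal H^\pm_i\big(3h(D-1-t),\ (N-c)\Lambda/N\big).$$
Decreasing $c$ or $t$ preserves admissibility. Put $E_t=24t\lambda^t$. Then $E_t\le66D$, and $\lambda E_{t-1}+24\le E_t$ for $t\ge1$.

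**Lemma 7.** *Let $X\subseteq(i,j]$ have profile $\mathbf c$ and size $c$, where $1\le c\le2^t$ and $t<D$. Let $(f,g)$ be a context whose functions are $(c,t)$-admissible. Then some $X'\in\mathcal T(i,j,\mathbf c)$ satisfies*
$$\|A_Xf-A_{X'}f\|\le E_t\sigma c,\qquad \|B_Xg-B_{X'}g\|\le E_t\sigma c,\tag{5}$$
$$|\Gamma_X(f,g)-\Gamma_{X'}(f,g)|\le45000D^2\sigma^2c^2.\tag{6}$$

*Proof.* We use induction on $t$. If $c=1$, take $X'=X$. This covers $t=0$. Now assume $c\ge2$.

**Step 1: outputs are close to the lists.** Let $i\le i'<j$, and let $Y\subseteq(i',j]$ have size at most $c$. Replace $g$ by the hub function that witnesses its admissibility. By Lemma 6, this changes $B_Yg$ by at most $2\sigma$. Applying Lemma 3 and then Lemma 5 gives $\hat g\in\mathcal N^+_{i'}$ with
$$\|B_Yg-\hat g\|\le2\sigma+\sigma|Y|+\sigma\le4\sigma c.\tag{7}$$
Moreover, $\hat g$ is within $\sigma$ of a function in $\mathcal H^+_{i'}\big(3h(D-t),\,(N-c+|Y|)\Lambda/N\big)$. The symmetric statement holds for $A$ and $f$.

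**Step 2: replacing the two halves.** Choose a cut $i'$ that splits $X$ into $X_1$ and $X_2$, of sizes $c_1=\lfloor c/2\rfloor$ and $c_2=\lceil c/2\rceil$. Both sizes are at most $2^{t-1}$. Step 1 gives $\hat f\in\mathcal N^-_{i'}$ and $\hat g\in\mathcal N^+_{i'}$ with
$$\|A_{X_1}f-\hat f\|\le4\sigma c,\qquad \|B_{X_2}g-\hat g\|\le4\sigma c.$$
Here $\hat f$ is $(c_2,t-1)$-admissible and $\hat g$ is $(c_1,t-1)$-admissible.

Apply the induction hypothesis to $X_1$ in context $(f,\hat g)$ and to $X_2$ in context $(\hat f,g)$. Call the substitutes $Y_1$ and $Y_2$. Their union $Y$ is a candidate for $\mathcal T(i,j,\mathbf c)$.

List members are bounded by $\Lambda$, and each operator increases this bound by at most $\Lambda$. So Lemma 6 applies, and (3) gives
$$\begin{aligned}\|A_Yf-A_Xf\|&\le\lambda\|A_{Y_1}f-\hat f\|+\|A_{Y_2}\hat f-A_{X_2}\hat f\|+\lambda\|\hat f-A_{X_1}f\|\\&\le\lambda(E_{t-1}\sigma c_1+4\sigma c)+E_{t-1}\sigma c_2+4\lambda\sigma c\\&\le(\lambda E_{t-1}+16)\sigma c.\end{aligned}\tag{8}$$
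By symmetry, the same bound holds for $\|B_Yg-B_Xg\|$.

**Step 3: the error in the value is of second order.** By (3) and (4),
$$|\Gamma_X(f,g)-\Gamma_{X_1}(f,\hat g)-\Gamma_{X_2}(\hat f,g)+\langle\hat f,\hat g\rangle|\le4(4\sigma c)^2.$$
Both $\|A_{Y_1}f-\hat f\|$ and $\|B_{Y_2}g-\hat g\|$ are at most $70D\sigma c$. Hence the same inequality holds for $Y,Y_1,Y_2$, with right side $4(70D\sigma c)^2$.

Subtract the two expressions, so that $\langle\hat f,\hat g\rangle$ cancels. The induction hypothesis and the inequality $c_1^2+c_2^2\le\frac59c^2$ give
$$|\Gamma_X(f,g)-\Gamma_Y(f,g)|\le(25000D^2+64+19600D^2)\sigma^2c^2.\tag{9}$$

**Step 4: trimming.** The table contains a set $X'$ with the same signature as $Y$ in context $(f,g)$. By (7), both $B_Yg$ and $B_{X'}g$ are within $4\sigma c$ of their common nearest list member. They are therefore within $8\sigma c$ of each other. The same holds for $A_Yf$ and $A_{X'}f$. Finally, the two values of $\Gamma$ differ by less than $\sigma^2$. Adding these errors to (8) and (9) proves (5) and (6). ∎

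*Completing the proof of Theorem 2.* Let $X$ represent the strategy from Lemma 1. If $X=\emptyset$, the algorithm examines it. Otherwise, apply Lemma 7 with $(i,j)=(0,n)$, $t=D-1$ and the admissible context $f=g=0$. The algorithm examines a set $X'$ with the same profile as $X$, so $X'$ is feasible. For every $\ell$,
$$|\Gamma_X(0,0)-\Gamma_{X'}(0,0)|\le45000D^2\sigma^2N^2=\frac{180000D^2\Lambda^2\log^2(6N)}{h^2}\le\xi .$$
By (2) and Lemmas 1 and 2, the strategy represented by $X'$ is $\epsilon$-optimal. So is the returned strategy.

For the running time, note that $|\Gamma_X(f,g)|\le3\Lambda$ in every context. Each table therefore has at most
$$\max\Big\{n,\ \big(L^4(6\Lambda/\sigma^2+2)\big)^{2d+1}\Big\}$$
entries. There are $O(n^3)$ choices of $i,i',j$. There are at most $(N+1)^{2K}$ pairs of profiles, which is $2^{\tilde O(m)}$ because $K\le M\le m$. Since $d=O(\log m)$ and $n\le q|\mathcal S|$, the total time is as stated. ∎

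## 6 Conclusion

Interdiction against a logit adversary can be approximated to any additive accuracy on every acyclic network. Under ETH, the best exponent in a running time of the form $|I|^{f(m)}$ is $f(m)=m^{1\pm o(1)}$. The result concerns worst-case complexity. Its constants are large, and we report no experiments.

Two questions remain. When $\Lambda$ grows, we do not know whether time $2^{\tilde O(m)}|I|^{O(1)}$ is possible, since our exponent to base 2 has an extra factor $\min\{\log|\mathcal S|,\Lambda\}$. Our method also requires that a path cross each cut once, so it does not cover networks with cycles.

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 1

Along a line in $\mathcal X$, let $\dot U$ and $\dot R$ be the derivatives of $U/\mu$ and $R$. Then
$$\mathcal F'=\mathbb E_{\mathbf x}\dot R+\operatorname{Cov}(R,\dot U),\qquad \mathcal F''=2\operatorname{Cov}(\dot R,\dot U)+\mathbb E_{\mathbf x}\big[(R-\mathcal F)(\dot U-\mathbb E_{\mathbf x}\dot U)^2\big].$$
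Thus $|\partial\mathcal F/\partial x_s|\le\rho(1+\omega)$. In a direction $\mathbf e_s-\mathbf e_{s'}$, we have $|\dot U|\le2\omega$ and $|\dot R|\le2\rho$, so $|\mathcal F''|\le8\rho(1+\omega)^2$.

Start from an optimum. Scale down the coverage of each kind until its total is a multiple of $1/q$. This loses at most $K\rho(1+\omega)/q$. Call the result $\bar{\mathbf x}$.

A kind with one off-grid coordinate now has at least two, say $s$ and $s'$. Consider the longest segment in the directions $\pm(\mathbf e_s-\mathbf e_{s'})$ that keeps both coordinates in their current grid intervals. Move to a random endpoint of this segment, with probabilities chosen so that the displacement $\theta(\mathbf e_s-\mathbf e_{s'})$ has mean zero. This preserves feasibility and puts at least one more coordinate on the grid. The expected loss is at most $4\rho(1+\omega)^2\mathbb E\theta^2$, while the expectation of $\sum_sx_s^2$ rises by $2\mathbb E\theta^2$.

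Repeat until all coordinates are on the grid. The total rise is $\sum_s\operatorname{Var}(x_s)\le\sum_s\bar x_s/q\le M/q$. The total expected loss, including the initial scaling, is therefore at most $3\rho M(1+\omega)^2/q\le\epsilon\rho/2$. ∎

### A.2 Proof of Lemma 2

For $|z|\le1$, interpolate $\theta\mapsto e^{\theta z}$ at the points $\ell/d$, and differentiate the interpolant at $0$. The standard remainder formula for the derivative at an interpolation point gives
$$\Big|z-\sum_\ell a_\ell e^{\ell z/d}\Big|\le\frac e{(2d+1)!}\prod_{\ell\ne0}\frac{|\ell|}d\le\frac\epsilon8.$$
Here $a_0=0$, and for $\ell\ne0$,
$$|a_\ell|=\frac{d\,(d!)^2}{|\ell|\,(d-\ell)!\,(d+\ell)!}\le d.$$
Substitute $z=R/\rho$ and take expectations. This shows that $\mathcal F/\rho$ is within $\epsilon/8$ of $\sum_\ell a_\ell Z_\ell/Z_0$ throughout $\mathcal X$.

Each ratio $Z_\ell/Z_0$ is at most $e$. Its values at $\mathbf x$ and $\mathbf x'$ thus differ by at most $e(e^{2\xi}-1)\le11\xi$. Hence
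$$|\mathcal F(\mathbf x)-\mathcal F(\mathbf x')|/\rho\le\epsilon/4+22d^2\xi=\epsilon/2.\qquad∎$$

### A.3 Proof of Lemma 3

Let $(H_0,\phi_0)$ define $g$. Put $G=\phi_0(s_{H_0})$ and $c=|X|$. By the Markov property,
$$B_Xg=\log\mathbb E[e^{W_X+G}\mid V_i].$$
For a set $H\subseteq X$ to be chosen, extend $\phi_0$ to $H$ by
$$\phi(s)=\log\mathbb E\big[e^{W_{X\cap\{s,\dots,j\}}+G}\mid s\in\tau\big].$$
Then $|\phi|\le b+c\Lambda/N$. Let $\hat g$ be the hub function on cut $i$ defined by $(H\cup H_0,\phi)$.

Let $C_H$ be the number of nodes of $X$ that $\tau$ visits strictly before it first meets $H$. If $\tau$ misses $H$, count all its nodes in $X$. Let $W^-$ be the total weight of these nodes, so that $|W^-|\le C_H\Lambda/N$. Conditioning on the first node of $H$ gives
$$\hat g=\log\mathbb E[e^{W_X-W^-+G}\mid V_i].$$
Let $P^*$ be the law proportional to $e^{W_X+G}P$. Then
$$\hat g-B_Xg=\log\mathbb E^*[e^{-W^-}\mid V_i].\tag{10}$$
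The factor $e^{W_X+G}$ splits into a past and a future factor at each node of $X$. So $P^*$ has the Markov property at these nodes.

If $c\le h$, take $H=X$, which makes (10) zero. Otherwise, put each node of $X$ into $H$ independently with probability $\theta=h/c$. For $s\in X$, define $C_{H,s}$ in the same way as $C_H$, but for the part of the path that starts at $s$.

For a fixed path and any $z\ge0$, we have $\Pr_H(C_{H,s}\ge z)\le e^{-\theta z}$. Hence $\mathbb E_He^{\theta C_{H,s}/2}\le2$. The law $P^*$ does not depend on $H$. By two applications of Markov's inequality, some $H$ satisfies
$$|H|\le3h,\qquad \sum_{s\in X}\mathbb E^*\big[e^{\theta C_{H,s}/2}\mid s\in\tau\big]\le6c.$$

Fix this $H$. Conditioning on the first node of $X$ on the path, if there is one, gives $\mathbb E^*[e^{\theta C_H/2}\mid V_i]\le6N$ everywhere on the cut. Since $2\Lambda/(N\theta)=2\Lambda c/(Nh)\le1$, Jensen's inequality gives
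$$\mathbb E^*[e^{\pm W^-}\mid V_i]\le(6N)^{2\Lambda c/(Nh)}=e^{\sigma c}.$$
The product of these two conditional expectations is at least $1$. Thus (10) lies in $[-\sigma c,\sigma c]$. ∎

### A.4 Proof of Lemma 4

For $s,t\in\mathcal D$, let $\varphi_{st}$ be the probability that $\tau$ visits $s$ and that its next node in $\mathcal D$ is $t$. Let $a_t$ be the conditional probability, given $V_i$, that $t$ is the first node of $\mathcal D$ on $\tau$. The Markov property gives
$$\pi_tu_t=a_t+\sum_s\varphi_{st}u_s .$$
We also have $\sum_t\varphi_{st}\le\pi_s$, $\sum_s\varphi_{st}\le\pi_t$, $\sum_ta_t\le1$ and $0\le u_t\le1/\eta$. Expanding the square,
$$\sum_{s,t}\varphi_{st}\|u_s-u_t\|_2^2\le2\sum_t\pi_t\|u_t\|_2^2-2\sum_t\mathbb E[(\pi_tu_t-a_t)u_t]=2\sum_t\mathbb E[a_tu_t]\le\frac2\eta.$$
On the other hand,
$$\sum_{s,t}\varphi_{st}=\sum_t(\pi_t-\mathbb Ea_t)\ge\eta|\mathcal D|-1.$$
Therefore $\eta^2(\eta|\mathcal D|-1)\le2/\eta$, which gives $|\mathcal D|\le3\eta^{-4}$. ∎

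### A.5 Proof of Lemma 5

Put $h^*=3hD+1=\tilde O(m)$. We give two constructions and use the one with the smaller bound, adding the zero function if necessary.

**First construction.** Enumerate all hub sets and all maps $\phi$ with values in $\sigma\mathbb Z\cap[-\Lambda,\Lambda]$. Rounding $\phi$ toward zero changes a hub function by at most $\sigma$ everywhere. The list has size at most
$$\big((n+1)(2\Lambda/\sigma+1)\big)^{h^*}=|\mathcal S|^{\tilde O(m)}.$$

**Second construction.** Set
$$\eta=\frac{e^{-2\Lambda}}{2h^*}\Big(\frac\sigma{2\Lambda}\Big)^p,\qquad\text{so that}\qquad\log(1/\eta)=\tilde O(\Lambda).$$
Greedily choose a maximal set $\mathcal D$ satisfying the hypotheses of Lemma 4. Enumerate all sums of $h^*$ terms $zu_t$, where $t\in\mathcal D$ and $z\in\eta\mathbb Z\cap[-e^\Lambda,e^\Lambda]$. Clip each sum to $[e^{-\Lambda},e^\Lambda]$ and take its logarithm. The list has size at most
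$$\big(3\eta^{-4}(2e^\Lambda/\eta+1)\big)^{h^*}=2^{\Lambda\tilde O(m)}.$$

To check its accuracy, let $(H,\phi)$ define $g\in\mathcal H^+_i(3hD,\Lambda)$. For a node $s\in H\cup\{n+1\}$ on $\tau$, let $s^+$ be the next such node on $\tau$. Read $e^{\phi(s^+)}$ as $0$ when $s=n+1$. Telescoping gives
$$e^{\phi(s_H)}=\sum_{s\in(H\cup\{n+1\})\cap\tau}\big(e^{\phi(s)}-e^{\phi(s^+)}\big).$$
By the Markov property, $e^g=\sum_{s\in H\cup\{n+1\}}z_su_s$, with constants $|z_s|\le\pi_se^\Lambda$.

Drop the terms with $\pi_s<\eta$. In each remaining term, replace $u_s$ by some $u_t$ with $t\in\mathcal D$ and $\|u_s-u_t\|_2\le\eta$. Such a $t$ exists by maximality. Then round the coefficient toward zero to a multiple of $\eta$. Since every $u_s$ has $L^1$ norm $1$, the total $L^1$ error is at most $2h^*\eta e^\Lambda$.

Clipping and taking the logarithm is an $e^\Lambda$-Lipschitz map, and it sends $e^g$ to $g$. We thus obtain a list member $\tilde g$ with $\|g-\tilde g\|_1\le2h^*\eta e^{2\Lambda}$ and $|g-\tilde g|\le2\Lambda$. Hence
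$$\|g-\tilde g\|^p\le(2\Lambda)^{p-1}\cdot2h^*\eta e^{2\Lambda}\le\sigma^p.\qquad∎$$

### A.6 Proof of Lemma 6

Put $g_\theta=g'+\theta(g-g')$ for $\theta\in[0,1]$. The derivative of $B_Xg_\theta$ in $\theta$ is the mean of $(g-g')(V_j)$ under a tilt of $P(\cdot\mid V_i)$. This tilt has density at most $e^{6\Lambda}$, because $|W_X+g_\theta|\le3\Lambda$. By Jensen's inequality,
$$|B_Xg-B_Xg'|^p\le e^{6\Lambda}\,\mathbb E\big[|g-g'|^p(V_j)\mid V_i\big].$$
Take expectations and use $e^{8\Lambda/p}\le\lambda$. The proof for $A_X$ is symmetric.

For (4), also put $f_{\theta'}=f'+\theta'(f-f')$. The expression inside the absolute value is the integral over $[0,1]^2$ of the mixed derivative of $\langle f_{\theta'},g_\theta\rangle$. This derivative is the covariance of $f-f'$ and $g-g'$ under a law of density at most $e^{8\Lambda}$. Since $p\ge2$, its absolute value is at most the product of their $L^p$ norms under that law. This product is at most $\lambda^2\|f-f'\|\,\|g-g'\|$, and $\lambda^2<4$. ∎
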